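# Root-n Estimation and Inference with Balance-Guided Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Balance-Guided Forest (BGF) of Yi and Bradic grows each tree against the imbalance left by the current calibration weights. For depth-one trees, their main theorem gives a mean squared error of order $n^{-1/2}$ at best for the average treatment effect. It assumes independent uniform covariates and an additive step propensity score. We prove that the same estimator, in the same model and with the same tuning, attains the optimal order $n^{-1}$. With a large enough weight cap and about $n^{1/3}$ trees, the optimal rate extends to dependent covariates and to propensity scores with an arbitrary smooth component, provided the fitted outcome contrasts stay away from zero. The estimator is then asymptotically normal and yields valid confidence intervals. For contrasts that vanish, we improve every rate exponent in the step model and give a matching lower bound for forests of this size.

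## 1. Introduction

A weighting estimator removes only the bias carried by the features that it balances. Forest-kernel methods learn these features from the data and then compute the weights (Shen et al., 2025; De and Huling, 2025). Yi and Bradic (2026) interleave the two steps. Their Balance-Guided Forest scores a split by its remaining imbalance times a fitted outcome contrast, and it recalibrates the weights after each tree.

Their Theorem 2 treats forests of $B$ stumps with additive outcome regressions, independent uniform covariates, and an additive step propensity score. We call this the *step model*. If the contrasts vanish to order at most $\nu$, the best mean squared error (MSE) given by that theorem is $n^{-1/(2\nu+2)}$, at $B\asymp n^{1/2}$. Even for $\nu=0$, this permits an error of order $n^{-1/4}$, which is too large for standard inference.

We show that BGF needs no modification to reach the parametric rate. The table compares MSE bounds when the contrast condition fails with negligible probability. Starred rows require a sufficiently large weight cap and $B\asymp n^{1/3}$.

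| Setting | Yi and Bradic | This paper |
|---|---|---|
| Step model, $\nu<1$ | $n^{-1/(2\nu+2)}$ | $n^{-1}$ |
| Step model, $\nu\ge1$ | $n^{-1/(2\nu+2)}$ | $n^{-1/(\nu+1)}$ |
| Step model, $1\le\nu\le3$ (∗) | $n^{-1/(2\nu+2)}$ | $n^{-2/(\nu+1)}$, up to logarithms |
| Step model, Lipschitz outcomes, $\nu<5/3$ (∗) | $n^{-1/(2\nu+2)}$ | $n^{-1}$ |
| Dependent covariates, smooth-plus-step propensity, $\nu=0$ (∗) | not covered | $n^{-1}$ |

We also prove a central limit theorem, and we show that the value $5/3$ cannot be increased at this forest size.

Root-$n$ theory is available for balancing a prespecified sieve or kernel class (Chan et al., 2016; Hirshberg et al., 2019). Jin and Zubizarreta (2025) study inference with features learned on a separate fold, and Angelim and Leite (2026) bound the population bias of partition weights. None of these results describes which features a weight-feedback rule selects. We know of no rate for BGF other than that of Yi and Bradic.

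From their paper we take the error decomposition, the class of clipped weights, and the observation that a missed threshold puts a kink in the imbalance curve. Our bound on the calibration multipliers uses strict feasibility, as Korman et al. (2015) do for capacity-constrained transport. We derive the regularity of the multipliers from marginal equations, as is done in quadratically regularized transport (Nutz, 2024). Fast convergence of greedy methods on step-function dictionaries is known in Hilbert space (Siegel and Xu, 2022). Because BGF has a cap, a ridge penalty and a contrast factor, we use a direct packing argument instead.

## 2. Balancing with Stump Forests

### 2.1. The model

An observation is $(X,A,Y)$, with $X\in[0,1]^p$ and $A\in\{0,1\}$. Let $Q$ be the law of $X$ and $P_a$ its law in arm $a$. Put
$$\pi_a=\Pr(A=a),\quad e_a(x)=\Pr(A=a\mid X=x),\quad w_a^\star=\pi_a/e_a,\quad \mu_a(x)=\mathbb E(Y\mid A=a,X=x).$$
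Under consistency and unconfoundedness, the average treatment effect is $\theta=Q(\mu_1-\mu_0)$. The constant $C$ below is the weight cap of the algorithm.

**Assumption 1** (Overlap and additivity). *The dimension $p$ is fixed. The law $Q$ has uniform marginals and a density $q$ bounded away from zero and infinity. For both arms, $\pi_a\ge\pi_*>0$ and $w_a^\star\le C_*<C$. The regressions are $\mu_a(x)=c_a+\sum_jf_{aj}(x_j)$, with $f_{aj}$ absolutely continuous and $R^2=\sum_{a,j}\|f_{aj}'\|_2^2<\infty$. Finally, $|\mu_a|\le M$ and $\operatorname{Var}(Y\mid X,A)\le\sigma_Y^2$.*

It follows that $w_a^\star\ge\pi_*$ and that $P_a$ has a density $q_a=qe_a/\pi_a$ with $0<\underline q\le q_a\le\bar q<\infty$. Let $\alpha\in[1/2,1]$ be a Hölder exponent shared by the $f_{aj}$. The value $\alpha=1/2$ is always available.

**Assumption 2** (Smooth-plus-step assignment). *There are finite sets $\Xi_j\subset(0,1)$ of thresholds and constants $c_{j\xi}\ne0$ such that*
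$$e_1(x)=\bar e(x)+\sum_{j=1}^p\sum_{\xi\in\Xi_j}c_{j\xi}\mathbf 1\{x_j>\xi\},\qquad \bar e,\ q\in C^2([0,1]^p).$$

The step model is the case in which $q\equiv1$ and $\bar e$ is constant. It is the model of Assumptions 2 and 3 of Yi and Bradic.

Let $J_o$ be the set of coordinates on which $\mu_0$ or $\mu_1$ depends. Let $J_c\subset J_o$ consist of those on which $q$ or $e_1$ also depends.

### 2.2. The depth-one algorithm

BGF uses independent i.i.d. samples $\mathcal D_N,\mathcal D_S,\mathcal D_A$ of sizes $N,n,n$, called the nuisance, structure and analysis samples. The first supplies fitted regressions with $|\widehat\mu_a|\le G$.

Fix one of the other two samples and an arm $a$. Let $n_a$ be the arm size, $P_n=P_{n,a}$ the empirical law of the arm, and $Q_n$ the pooled empirical law. The imbalance of weights $v$ is
$$D(f)=P_n(vf)-Q_nf,\qquad D_j(u)=D(\mathbf 1\{x_j\le u\}).$$
*Calibration* to stumps $(j_b,u_b)_{b\le t}$ with penalty $\lambda$ means solving
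$$\min\Big\{\frac2t\sum_{b=1}^tD_{j_b}(u_b)^2+\frac{\lambda}{n_a}P_nv^2:\ 0\le v\le C,\ P_nv=1\Big\}.\tag{1}$$
For $t=0$ we take $v=1$.

Suppose that $t<B$ stumps have been chosen. Both arms are calibrated on $\mathcal D_S$ with penalty $\lambda_S$, which gives imbalances $D_{a,t,j}$. The score of a cutoff $u$ is
$$\Gamma_t(j,u)=\sum_{a=0}^1D_{a,t,j}(u)^2H_{aj}(u)^2,\qquad H_{aj}(u)=Q_n(\widehat\mu_a\mid x_j\le u)-Q_n(\widehat\mu_a\mid x_j>u).$$
A cutoff is *admissible* if it has at least $m\ge1$ structure observations on each side. A fresh uniform subset of $m_{\rm try}\ge1$ coordinates is offered, and the next stump maximizes $\Gamma_t$ over their admissible cutoffs.

After $B$ iterations, calibration on $\mathcal D_A$ with penalty $\lambda_A$ gives weights $\widehat v_a$ and the estimate
$$\widehat\theta=P_{n,1}(\widehat v_1Y)-P_{n,0}(\widehat v_0Y).$$
This is the construction in Theorem 2 of Yi and Bradic. As there, $\widehat\theta=0$ if an analysis arm is empty. A tree has no split if a structure arm is empty or no cutoff is admissible.

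Let $\mathcal F_B$ be generated by $\mathcal D_N$, $\mathcal D_S$ and the construction. Let $Z_{j,t}$ consist of $0$, $1$, and the cutoffs on coordinate $j$ among the first $t$ stumps. Consecutive points of $Z_{j,t}$ bound a *cell* $(z,z']$, and a product of cells is a *box*.

### 2.3. The contrast signal

Define $\widehat b_{aj}(u)=Q(\widehat\mu_a\mid x_j\le u)-Q(\widehat\mu_a\mid x_j>u)$.

**Assumption 3** (Contrast signal on $J$). *There are $c_g>0$, $\nu\ge0$ and an event $\mathcal A_N\in\sigma(\mathcal D_N)$, of probability at least $1-\varepsilon_N$, on which the following holds. Each $j\in J$ has an arm $a(j)$ such that every closed subinterval of $[0,1]$ of length $h>0$ contains a point $u\in(0,1)$ with $|\widehat b_{a(j)j}(u)|\ge c_gh^\nu$.*

For $J=J_c$ this is implied by Assumption 4 of Yi and Bradic. It holds with $\nu=0$ if $u\mapsto Q(\mu_a\mid x_j=u)$ is monotone and nonconstant for some arm and $\|\widehat\mu_a-\mu_a\|_\infty$ is small enough. The value $\nu=1$ allows simple sign changes.

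We assume throughout that $0<\lambda_S,\lambda_A\le\bar\lambda$ for some fixed $\bar\lambda$, and we write
$$\ell=\log n,\qquad \zeta=(B+\ell)/n.$$
Positive constants $K,c$ may change from line to line. They depend on the model and on $(C,G,\bar\lambda,c_g,\nu)$, but not on $(N,n,B,m,m_{\rm try},\lambda_S,\lambda_A)$. In Theorems 1 and 2 they are also free of $(M,R,\sigma_Y)$.

## 3. Theory

We first bound the cost of calibrating a given forest and the decay of the split scores. These two bounds give the parametric rate in the step model. We then treat general designs, weak contrasts, and inference. All proofs are in Appendix A.

### 3.1. Risk of a given forest

Let $\mu_{a,B}$ be the Lebesgue average of $\mu_a$ over each box of the final forest. Define the residual confounding
$$\Delta_a=\mathbb E_{P_a}(\mu_a-\mu_{a,B}\mid\text{the box containing }X).$$

**Theorem 1** (Quadratic calibration cost). *Under Assumption 1, any forest of $B$ stumps constructed independently of $\mathcal D_A$ satisfies*
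$$\mathbb E\{(\widehat\theta-\theta)^2\mid\mathcal F_B\}\le K\Big\{\frac{M^2+\sigma_Y^2}{n}+R^2\Big(\frac{B+\log n}{n}\Big)^2+\sum_{a=0}^1(P_a|\Delta_a|)^2\Big\}.$$

For uniform $Q$, the first and last terms are those in Theorem 1 of Yi and Bradic, whose middle term is $R^2B/n$. The gain comes from showing that calibration balances *every* selected cutoff to within $K\zeta$, however the cutoffs are spaced and even when the cap is active.

### 3.2. Decay of the split scores

Lemma 2 below provides a constant $C_0$ that depends only on $(p,\pi_*,C_*,\underline q,\bar q)$. By *cube-root tuning* we mean
$$C\ge C_0,\qquad B\asymp n^{1/3},\qquad m\le\sqrt n.$$

**Proposition 1** (Small scores on every coordinate). *Let Assumptions 1 and 2 hold, with $m\le n/2$, $B$ large enough, and $\zeta$ small enough. With probability at least $1-K(n^{-2}+e^{-cB})$, each coordinate $j$ has an iteration $t<B$ at which*
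$$\max_{u\ \rm admissible}\Gamma_t(j,u)\le K\epsilon^2,\qquad \epsilon=B^{-2}+n^{-1/2}+B/n.$$
*Under cube-root tuning, this holds with $\epsilon=\ell^{3/2}n^{-2/3}$.*

The iteration term in the score is thus $B^{-4}$. The corresponding term of Yi and Bradic is of order $1/(B\lambda_S)$. Our bound remains informative as $\lambda_S\to0$, which is relevant because their experiments use $\lambda_S=10^{-5}$.

### 3.3. Threshold recovery at the parametric rate

Let $d_B$ be the largest distance from a threshold $\xi\in\Xi_j$, $j\in J_c$, to $Z_{j,B}$, with $d_B=0$ if there is no such threshold. Put $\nu_*=0$ if $\nu<1$, and $\nu_*=\nu$ otherwise. Define
$$r_{n,B}=\frac1n+\frac1{B^4}+\Big(\frac Bn\Big)^2+\Big(\frac mn\Big)^2,\qquad \rho_{n,B}=\varepsilon_N+r_{n,B}^{1/(\nu_*+1)}.$$

**Theorem 2** (Threshold recovery and risk). *Under Assumptions 1–3 with $J=J_c$, we have $\mathbb Ed_B^2\le K\rho_{n,B}$. In the step model, moreover,*
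$$\mathbb E(\widehat\theta-\theta)^2\le K\Big\{\frac{M^2+\sigma_Y^2}{n}+R^2\zeta^2+M^2\rho_{n,B}\Big\}.$$
*In particular, if $n^{1/4}\lesssim B\lesssim n^{1/2}$, $m\lesssim\sqrt n$ and $\varepsilon_N\lesssim1/n$, the MSE is $O(n^{-1})$ for $\nu<1$ and $O(n^{-1/(\nu+1)})$ for $\nu\ge1$.*

Theorem 2 holds for every cap $C>C_*$ and every pair of fixed penalties, and it includes the forest size $B\asymp n^{1/2}$ chosen by Yi and Bradic. The order $n^{-1}$ is optimal, since the model contains the estimation of a difference of two Gaussian means.

### 3.4. General designs and weak contrasts

With a smooth assignment component, finding the thresholds is not enough, because the cells must be short everywhere. Sampling noise forces this. An interval of length $h$ without a cutoff carries an empirical imbalance of order $\sqrt{h/n}$, up to logarithms. Under cube-root tuning the scores fall below this level unless the interval is short.

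The parametric rate will hold under the condition
$$\nu=0,\qquad\text{or}\qquad\text{the step model holds and }\nu<(1+4\alpha)/3.\tag{R}$$

**Theorem 3** (Rates under cube-root tuning). *Let Assumptions 1–3 hold with $J=J_c$, and use cube-root tuning.*

*(a) For every $\nu$, $\ \mathbb E(\widehat\theta-\theta)^2\le K\varepsilon_N+o(1)$.*

*(b) Under* (R), *$\ \mathbb E(\widehat\theta-\theta)^2\le K(n^{-1}+\varepsilon_N)$.*

*(c) In the step model with $\nu\ge1$,*
$$\mathbb E(\widehat\theta-\theta)^2\le K(n^{-1}+\varepsilon_N+\delta_n^{2+2\alpha}),\qquad\delta_n=(\ell^{3/2}n^{-2/3})^{1/(\nu+1)}+(\ell/n)^{1/(2\nu)}.$$

For Lipschitz outcomes, (R) allows $\nu<5/3$. The next result shows that this boundary is exact under cube-root tuning, and that part (c) is then sharp up to logarithms for $5/3<\nu<3$.

**Proposition 2** (A matching lower bound). *Let $p=1$, $e_1(x)=\frac14+\frac12\mathbf 1\{x>\frac12\}$, $\mu_1(x)=x$ and $\mu_0=0$. For $5/3<\nu<3$, let $\widehat\mu_0=\widehat\mu_1$ be the derivative of $x(1-x)|x-\frac12|^\nu$. Then Assumption 3 holds with exponent $\nu$ and $\varepsilon_N=0$. Under Assumption 1 and cube-root tuning,*
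$$\Pr\big\{\widehat\theta-\theta\ge c\,\ell^{-4}n^{-4/(3\nu+3)}\big\}\to1.$$

### 3.5. Inference

Let $v_a^S$ be the weights calibrated to the final forest on $\mathcal D_S$, extended to the cube by (2) below. Put $\sigma_a^2(x)=\operatorname{Var}(Y\mid A=a,X=x)$ and
$$V_n=\operatorname{Var}_Q(\mu_1-\mu_0)+\sum_a\pi_a^{-1}P_a\{(v_a^S)^2\sigma_a^2\}.$$

**Theorem 4** (Asymptotic normality). *Let Assumptions 1–3 hold with $J=J_o$ and $\varepsilon_N\to0$. Assume* (R) *and cube-root tuning. Suppose that $\sigma_a^2$ is bounded away from zero and $\mathbb E(Y^4\mid X,A)$ is bounded.*

*(a) $\sqrt{n/V_n}\,(\widehat\theta-\theta)$ converges in distribution to $N(0,1)$.*

*(b) Let $\widetilde\mu_a$ be uniformly bounded estimates of $\mu_a$ that are independent of $\mathcal D_A$ and consistent in $L_2(Q)$. On $\mathcal D_A$, compute*
$$\widehat V=Q_n(\widetilde\mu_1-\widetilde\mu_0-\widehat\theta)^2+\sum_a\frac n{n_a}P_{n,a}\{\widehat v_a^2(Y-\widetilde\mu_a)^2\}.$$
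*Then $\widehat V/V_n\to1$ in probability, so Wald intervals are asymptotically valid.*

*(c) If each $\sigma_a^2$ is constant, then*
$$V_n\le\operatorname{Var}_Q(\mu_1-\mu_0)+\sum_a\frac{\sigma_a^2}{\pi_a}\inf_wP_aw^2+o_p(1),$$
*where the infimum is over functions $0\le w\le C$ for which $w\,dP_a$ has the same marginals as $Q$.*

Taking $w=w_a^\star$ in (c) gives the efficiency bound of Hahn (1998) for a sample of size $n$. Under homoskedasticity, BGF therefore does at least as well as that bound on its analysis sample. A smaller variance is no contradiction, because the bound does not use additivity.

## 4. Discussion

Depth-one BGF reaches the parametric rate for two reasons. Calibration balances the selected cutoffs far more accurately than the true inverse propensity weights do. The greedy rule also drives down the remaining scores much faster than a general online-learning bound suggests.

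Our results leave three cases open. They concern stumps and additive outcomes, and say nothing about deeper trees. Outside the step model, we obtain the parametric rate only for $\nu=0$, and consistency otherwise. Finally, Proposition 2 is specific to $B\asymp n^{1/3}$, so larger forests may tolerate weaker contrasts.

## Appendix A. Proofs for Section 3

Unless stated otherwise, a sample and an arm are fixed, and $P=P_a$. An interval $I=(u,u']$ on coordinate $j$ is identified with the indicator of $\{x_j\in I\}$. It is *uncut* if it lies in one cell. We write $x=(u,y)$ with $u=x_j$, and $\bar u=\min(u,1-u)$. The map $\operatorname{clip}$ projects onto $[0,C]$. Arguments under cube-root tuning are for all sufficiently large $n$.

### A.1. Fitted weights and empirical bounds

The Karush–Kuhn–Tucker conditions for (1) give
$$v=\operatorname{clip}(g),\qquad g(x)=\text{constant}-\frac{2n_a}{t\lambda}\sum_{b=1}^tD_{j_b}(u_b)\mathbf 1\{x_{j_b}\le u_b\}.\tag{2}$$
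We take the smallest normalizing constant and use (2) to define $v$ on the whole cube. Write $g=g_0+\sum_jg_j(x_j)$, where $g_0$ is constant and each $g_j$ has Lebesgue median zero.

Let $[f](z)=f(z+)-f(z)$. By (2), at every cutoff $z$,
$$\operatorname{sign}[g_j](z)=\operatorname{sign}D_j(z),\qquad |D_j(z)|\le\frac{t\lambda}{2n_a}\,|[g_j](z)|.\tag{3}$$
Since $D(1)=0$, a function $f$ of $x_j$ that is constant on cells satisfies
$$D(f)=-\sum_z[f](z)D_j(z).\tag{4}$$

The population imbalance is $\bar D(f)=P(vf)-Qf=P\{(v-w_a^\star)f\}$. The curve $\bar D_j(u)=\bar D(\mathbf 1\{x_j\le u\})$ has the bounded derivative
$$\bar D_j'(u)=\int(v-w_a^\star)(u,y)\,q_a(u,y)\,dy=\int v(u,y)\,q_a(u,y)\,dy-1.\tag{5}$$

Let $\mathcal V_k$ be the class of clipped affine combinations of at most $k$ stump indicators. All fitted weights lie in $\mathcal V_B$. Put $\omega_0(h)=\sqrt{\zeta h}+\zeta$.

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-Kn^{-2}$, both samples and both arms satisfy $n_a\ge\pi_*n/2$ and the following bounds, for all coordinates and intervals $I$.*

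*(i) $|(Q_n-Q)(f\mathbf 1_I)|\le K(\sqrt{\ell|I|/n}+\ell/n)$ for $f\in\{1,\widehat\mu_0,\widehat\mu_1\}$.*

*(ii) $|(P_n-P)(v\mathbf 1_I)|\le K\omega_0(|I|)$ for $v\in\mathcal V_B$.*

*(iii) $|(P_n-P)(vv')|+|(Q_n-Q)v'|\le K\sqrt\zeta$ for $v,v'\in\mathcal V_B$.*

*(iv) $|(P_n-P)f|\le K(\sqrt{k\ell P|f|/n}+k\ell/n)$ for $f=(v-v')\psi$, where $v,v'\in\mathcal V_k$, $1\le k\le n$, and $\psi=\mathbf 1_I$ or $\psi\in\Psi$.*

*Here $\Psi$ is any given family of at most $n$ functions of one coordinate, bounded by $2$, that is independent of the arm's covariates given the treatment labels. The bounds (i)–(iii) for $\mathcal D_A$ also hold with this probability given $\mathcal F_B$.*

*Proof.* The arm sizes follow from Hoeffding's inequality. For bounds on $P_n$ we condition on the labels.

As in Yi and Bradic, $\mathcal V_k$ has pseudo-dimension at most $Kk$. Indeed, on $r\ge k$ points there are at most $(Kr/k)^k$ distinct multisets of $k$ stump indicators. Each gives at most $(Kr/k)^{k+1}$ sign patterns against fixed levels, and clipping adds none. Shattering thus requires $2^r\le(Kr/k)^{2k+1}$.

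Consequently $\mathcal V_k$ has $L_2$ covering numbers at most $(K/\eta)^{Kk}$ at radius $\eta$, under every probability law (van der Vaart and Wellner, 1996, Theorem 2.6.7). Bounded products, differences and positive parts preserve a bound of this form.

Consider a class with bounded envelope $F$ and uniform covering numbers at most $(K/\eta)^d$ at radius $\eta\|F\|$. Its expected supremum deviation is at most $K\sqrt{d\,PF^2/n}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). With probability at least $1-e^{-x}$, the supremum is at most twice its mean plus $K(\sqrt{xPF^2/n}+x/n)$ (Bousquet, 2002).

Take $x=K\ell$. A constant envelope gives (iii). The envelope $K\mathbf 1_I$ gives (i) and (ii) simultaneously for all intervals with endpoints in $n^{-1}\mathbb Z$. Rounding other endpoints costs at most $K\ell/n$.

For a bounded nonnegative class with uniform covering numbers at most $(K/\eta)^d$, Haussler (1992) gives, for $\beta>0$ and $0<\gamma<1$,
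$$\Pr\{\exists f:|P_nf-Pf|>\gamma(\beta+P_nf+Pf)\}\le4\max\{1,K/(\gamma\beta)\}^de^{-c\gamma^2\beta n}.$$
Apply this to the positive and negative parts in (iv), with $\beta=2^iK'k\ell/n$ and $\gamma=2^{-1-i/2}$, where $K'$ is large and $0\le i\le K\ell$. Take a union bound over $i$, $k$ and $\Psi$. For each $f$, choosing $\beta\asymp P|f|+k\ell/n$ proves (iv). ∎

By (i) and (ii), all fitted weights satisfy
$$|(D-\bar D)(I)|\le K\omega_0(|I|)\qquad\text{for every interval }I.\tag{6}$$
Part (i) and $|\widehat\mu_a|\le G$ also give
$$|H_{aj}(u)-\widehat b_{aj}(u)|\le K\sqrt{\ell/(n\bar u)}\quad\text{if }\bar u\ge K\ell/n,\qquad\quad|\widehat b_{aj}'(u)|\le4G/\bar u\quad\text{a.e.}\tag{7}$$

### A.2. Proof of Theorem 1

**Lemma 2** (Balance at every cutoff). *There are constants $\zeta_0,s_0,s_1>0$ such that, on $\mathcal E$ and for $\zeta\le\zeta_0$, calibration to any list of at most $B$ stumps has the following properties.*

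*(a) $|g_0|\le s_0$. Moreover, $\bar D_j'\ge c$ on $\{g_j>s_0\}$ and $\bar D_j'\le-c$ on $\{g_j<-s_1\}$.*

*(b) $|D_j(z)|\le K\zeta$ at every cutoff, and $E_j=\{g_j\notin[-s_1,s_0]\}$ has length at most $KB\zeta$.*

*For $C\ge C_*+1$, one can take $s_0\ge C_*+1$ depending only on $(p,\pi_*,C_*,\underline q,\bar q)$.*

With this last value of $s_0$, we define $C_0=(p+1)s_0$.

*Proof. Step 1: an $L_1$ bound after truncation.* Let $C'=\min(C,C_*+1)$, $c_0=\min(\pi_*,C'-C_*)$ and $K_0=(C_*+1)^2$. Checking the cases $z\le0$, $0<z<C'$ and $z\ge C'$ gives
$$(\operatorname{clip}z-w_a^\star)z\ge c_0|z|-K_0.\tag{8}$$

Fix a small $\tau\in(0,1/2)$. Let $\tilde g_j$ be $g_j$ truncated at its lower and upper Lebesgue $\tau$-quantiles. Then $\{g_j\ne\tilde g_j\}$ has length at most $2\tau$, and $\|\tilde g_j\|_\infty\le\|\tilde g_j\|_1/\tau$. Put
$$\tilde g=g_0+\sum_j\tilde g_j,\qquad T=|g_0|+\sum_j\|\tilde g_j\|_1.$$
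Zero is a median of $\tilde g_j$, so Jensen's inequality gives $\|\tilde g_j\|_1\le\|\tilde g\|_1$. Hence $P|\tilde g|\ge c_1T$, with $c_1=\underline q/(2p+1)$.

Suppose that $(v-\operatorname{clip}\tilde g)\tilde g<0$ at some point. If $\tilde g<0$ there, then $g>\tilde g$, so some $j$ has $g_j>\tilde g_j\ge0$. For this $j$ we have $|\tilde g|\le|g_0|+\sum_{k\ne j}|\tilde g_k|$. The case $\tilde g>0$ is symmetric. Therefore
$$(v-\operatorname{clip}\tilde g)\tilde g\ge-C\sum_j\mathbf 1\{g_j\ne\tilde g_j\}\Big(|g_0|+\sum_{k\ne j}|\tilde g_k|\Big).$$
Integrating this inequality together with (8) gives
$$\bar D(\tilde g)\ge(c_0c_1-2pC\bar q\tau)T-K_0.$$

Truncation does not reverse any jump, so $D(\tilde g)\le0$ by (3) and (4). Lemma 1(iii), applied to an affine rescaling of $\tilde g$, then gives $\bar D(\tilde g)\le K\sqrt\zeta\,T/\tau$. For every sufficiently small $\tau$, and $\zeta_0$ small in terms of $\tau$, we conclude that
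$$T\le T_0:=2K_0/(c_0c_1).$$

*Step 2: extreme values force imbalance.* For $s>0$, the set of $y$ on which $|g-g_j|>s$ has measure at most $T_0/s+2p\tau$.

If $g_j(u)>s_0>C'$, it follows that $v(u,y)\ge C'$ outside a set of measure at most $\delta=T_0/(s_0-C')+2p\tau$. By (5),
$$\bar D_j'(u)\ge c_0\underline q(1-\delta)-C_*\bar q\delta.$$
This is a positive constant when $s_0\ge T_0$ is large and $\tau$ is small. The choice of $s_0$ involves $C$ only through $C'$.

If $g_j(u)<-s_1$, then $v(u,y)=0$ outside a set of measure at most $T_0/s_1+2p\tau$. Hence $\bar D_j'(u)\le-1/2$ for large $s_1$ and small $\tau$. This proves (a).

*Step 3: imbalance at the cutoffs.* Let $I=(z,z']$ be a connected component of $\{g_j>s\}$, where $s\ge s_0$. By (3) and $D_j(0)=D_j(1)=0$, we have $D(I)=-|D_j(z)|-|D_j(z')|$. Part (a) and (6) give
$$c|I|+|D_j(z)|+|D_j(z')|\le K(\sqrt{\zeta|I|}+\zeta).$$
Each term on the left is therefore at most $K\zeta$. The same holds for components of $\{g_j<-s\}$ with $s\ge s_1$. Summing over components bounds the length of $E_j$.

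Now consider a cutoff $z$ at which $g_j$ jumps; otherwise $D_j(z)=0$ by (3). If both adjacent values lie in $[-s_1,s_0]$, then (3) gives $|D_j(z)|\le KB/n$. If not, $z$ is an endpoint of one of the components just considered. This proves (b). ∎

*Proof of Theorem 1.* Condition on $\mathcal F_B$. Uniform marginals and additivity give $Q\mu_{a,B}=Q\mu_a$. On the analysis sample,
$$P_n(vY)-Q\mu_a=D(\mu_{a,B})+(Q_n-Q)\mu_{a,B}+P_n(v\Delta_a)+P_n\{v(Y-\mu_{a,B}-\Delta_a)\}.\tag{9}$$

Averaging over cells does not increase total variation. By (4) and Lemma 2, the first term is therefore at most $KR\zeta$ in absolute value, except with probability $Kn^{-2}$. It is always at most $KR$, which also covers $\zeta>\zeta_0$. Its second moment is thus at most $KR^2\zeta^2$.

The second term has second moment at most $M^2/n$. The third is bounded by $CP_n|\Delta_a|$. Given the labels, its second moment is at most $C^2\{(P|\Delta_a|)^2+4M^2/n_a\}$.

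The weights depend only on the labels and the box memberships. Given these, the last term is centered, with variance at most $C(M^2+\sigma_Y^2)/n_a$.

Finally, $\mathbb E\{\mathbf 1(n_a>0)/n_a\}\le K/n$, and empty arms contribute at most $KM^2e^{-cn}$. Summing over the arms proves the theorem. ∎

We record a bound on the residual confounding. Let $h_j$ be the largest final cell length on coordinate $j$. For $\xi\in\Xi_j$, let $I_\xi$ be its final cell and $r_\xi$ its distance to $Z_{j,B}$. Put $\iota=0$ in the step model and $\iota=1$ otherwise. Under Assumption 2,
$$P_a|\Delta_a|\le K\sum_{j\in J_c}\Big\{\iota Rh_j^2+\sum_{\xi\in\Xi_j}r_\xi\operatorname{osc}_{I_\xi}f_{aj}\Big\},\tag{10}$$
where $\operatorname{osc}_I$ denotes oscillation on $I$.

To see this, let $\bar f_I$ be the average of $f_{aj}$ on a cell $I$. Then
$$P_a|\Delta_a|\le\sum_j\sum_I\int\Big|\int_I\{f_{aj}(u)-\bar f_I\}q_a(u,y)\,du\Big|\,dy.$$
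The inner integral vanishes for $j\notin J_c$. In general its absolute value is at most $\operatorname{osc}_If_{aj}\cdot\inf_\beta\int_I|q_a(u,y)-\beta|\,du$. The infimum is at most $K(\iota|I|^2+\sum_{\xi\in I}r_\xi)$, and summing gives (10).

### A.3. Proof of Proposition 1

Under cube-root tuning we can sharpen (6), because the fitted weights are close to functions of bounded variation. Put
$$\omega_1(h)=\ell^{3/2}\big(\sqrt{h/n}+n^{-2/3}\big).$$
Let $g_j^\flat$ be $g_j$ truncated to $[-s_1,s_0]$, and let $g^\flat=g_0+\sum_jg_j^\flat$.

**Lemma 3.** *Under Assumptions 1 and 2 and cube-root tuning, the following holds on $\mathcal E$ for calibration to any list of at most $B$ stumps. If $I$ is uncut, and $\psi$ is $\mathbf 1_I$ or a member of $\Psi$ supported on $I$, then*
$$|(P_n-P)(v\psi)|\le K\omega_1(|I|).$$

*Proof. Step 1: a regular approximation.* Let $\kappa_j$ be the function equal to $|\bar D(L)|/|L|$ on each cell $L$ of coordinate $j$. Put $\bar\kappa=\sum_j\int\kappa_j$.

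We have $g^\flat\le(p+1)s_0\le C$, so $\operatorname{clip}(g^\flat)=(g^\flat)_+$. Lemma 2(a) gives $\kappa_j\ge c$ on $E_j$. Hence
$$|v-(g^\flat)_+|\le K\sum_j\kappa_j(x_j).\tag{11}$$

For a cell $L$, let $q_L(y)$ be the average of $q_a(u,y)$ over $u\in L$. Define
$$F_L(z)=\int\Big(z+g_0+\sum_{k\ne j}g_k^\flat(y_k)\Big)_+q_L(y)\,dy.$$
This function is convex and nondecreasing. It vanishes for $z\le-ps_0$ and is at least $\underline q(z-K)$. Thus $F_L(z)=1$ has a unique solution $\gamma_L$, and $|\gamma_L|\le K$. Comparison with the line through $(-ps_0,0)$ and $(\gamma_L,1)$ shows that
$$|z-\gamma_L|\le K|F_L(z)-1|\qquad\text{for }z\text{ in any fixed bounded set}.\tag{12}$$

Let $\gamma_j$ equal $\gamma_L$ on each cell $L$. By (11), $|F_L(g_j^\flat)-1|\le K(\kappa_j+\bar\kappa)$ on $L$. By (11) and (12), the function $v^\circ=\operatorname{clip}(g_0+\sum_j\gamma_j)\in\mathcal V_B$ therefore satisfies
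$$|v-v^\circ|\le K\Big\{\bar\kappa+\sum_j\kappa_j(x_j)\Big\}.\tag{13}$$

For adjacent cells, (12) also gives
$$|\gamma_{L'}-\gamma_L|\le K|F_L(\gamma_{L'})-F_{L'}(\gamma_{L'})|\le K\int|q_L-q_{L'}|\,dy.$$
The total variation of $q_a(\cdot,y)$ is bounded uniformly in $y$. Hence that of $\gamma_j$ is at most $K$.

*Step 2: chaining.* A function of total variation $K$ is uniformly within $K/k$ of a step function with $k$ jumps. For $k=1,2,4,\dots$, we may thus choose $v_k\in\mathcal V_{pk}$ with $\|v_k-v^\circ\|_\infty\le K/k$. At the first $k\ge B$ we take $v_k=v^\circ$.

By Lemma 1(iv), the deviation of $(v_{2k}-v_k)\psi$ is at most $K(\sqrt{\ell|I|/n}+k\ell/n)$. The same bound with $k=1$ applies to $v_1\psi$. Sum these $O(\ell)$ terms, and treat $(v-v^\circ)\psi$ by Lemma 1(iv) and (13). The result is
$$|(P_n-P)(v\psi)|\le K\Big\{\ell^{3/2}\sqrt{|I|/n}+\Big(\ell\zeta\bar\kappa|I|+\ell\zeta\int_I\kappa_j\Big)^{1/2}+\ell\zeta\Big\}.\tag{14}$$

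*Step 3: bounding $\kappa_j$.* For a cell $L$, we have $\int_L\kappa_j=|\bar D(L)|$ and $|D(L)|\le K\zeta$. Apply Lemma 1(i) and (14) with $\psi=\mathbf 1_L$. Absorbing $\int_L\kappa_j$ on the left gives
$$\int_L\kappa_j\le K\Big\{\big(\ell^{3/2}n^{-1/2}+\sqrt{\ell\zeta\bar\kappa}\big)\sqrt{|L|}+\ell\zeta\Big\}.\tag{15}$$
There are at most $B+p$ cells, of total length $p$. Summing by Cauchy–Schwarz and absorbing $\bar\kappa$ gives
$$\bar\kappa\le K(\ell^{3/2}\sqrt{B/n}+\ell B\zeta)\le K\ell^{3/2}n^{-1/3}.$$

Since $\zeta\asymp n^{-2/3}$, we obtain $\ell\zeta\bar\kappa\le K\ell^3/n$, and (15) becomes $\int_L\kappa_j\le K\omega_1(|L|)$. The function $\kappa_j$ is constant on $L$, and $\omega_1(h)/h$ decreases. Hence $\int_I\kappa_j\le K\omega_1(|I|)$ for every $I\subset L$. Substituting both bounds in (14), and using $\ell\zeta\le K\omega_1(|I|)$, completes the proof. ∎

From now on, $\omega$ denotes $\omega_0$ in general and $\omega_1$ under cube-root tuning. In either case, on $\mathcal E$,
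$$|(D-\bar D)(I)|\le K\omega(|I|)\qquad\text{for every uncut interval }I.\tag{16}$$

*Proof of Proposition 1.* Work on $\mathcal E$ and put $\eta=48p^2/B$. The *special points* of a coordinate are $0$, $1$, its thresholds, and the two endpoints of its admissible range.

Suppose that $\Gamma_t$ selects $(k,u)$. Let $z$ be a nearest point of $Z_{k,t}$, and let $r=|u-z|\le\bar u$. Call the iteration *bad* in either of two cases:

1. $r>\eta\sqrt{\bar u}$;
2. $r>B^{-2}$, and $u$ is within $2r$ of a special point.

*Step 1: few iterations are bad.* In case 1 with $u\le1/2$, every $z'\in Z_{k,t}$ satisfies
$$|\sqrt u-\sqrt{z'}|\ge\sqrt{u+r}-\sqrt u\ge r/(3\sqrt u)>\eta/3.$$
The same holds for $1-u$ when $u>1/2$. Case 1 thus occurs at most $6p/\eta=B/(8p)$ times.

In case 2, fix a special point and a dyadic range $r\in(\delta,2\delta]$. The corresponding cutoffs are $\delta$-separated and lie within $4\delta$ of that point, so there are at most nine. Case 2 thus occurs at most $K\log B\le B/(8p)$ times for large $B$.

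With probability at least $1-pe^{-cB}$, every coordinate is offered more than $B/(4p)$ times. Each coordinate is then offered at some good iteration. It suffices to bound the selected score at good iterations.

*Step 2: good iterations have small scores.* Lemma 2, (5) and (6) give $|D_k(u)|\le K(\zeta+r)$ in both arms. Let $K'$ be a large constant. If $r\le\max(B^{-2},K'\zeta)$, then $|H_{ak}|\le2G$ gives $\Gamma_t(k,u)^{1/2}\le K(B^{-2}+\zeta)$.

Otherwise, reflect $z$ through $u$ to get $u'=2u-z$. No special point lies within $2r$ of $u$, so $u'$ is admissible. The interval $(u-r,u+r)$ contains no earlier cutoff and no threshold. By (5), $\bar D_k'$ is $K$-Lipschitz there. Lemma 2 and (16) give, in both arms,
$$|D_k(u')-2D_k(u)|\le K\{r^2+\omega(r)\}.$$

By Lemma 1(i), moving the cutoff from $u$ to $u'$ transfers empirical mass at most $2r$. The children have mass at least $\bar u/4$ before and after the move. Hence $|H_{ak}(u')-H_{ak}(u)|\le Kr/\bar u$. Since $|D_k(u)|\le Kr$, we obtain in both arms
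$$|D_k(u')H_{ak}(u')-2D_k(u)H_{ak}(u)|\le K\{r^2/\bar u+\omega(r)\}\le K\{\eta^2+\omega(\eta)\}.$$
The triangle inequality over the two arms yields
$$\Gamma_t(k,u')^{1/2}\ge2\,\Gamma_t(k,u)^{1/2}-K\{\eta^2+\omega(\eta)\}.$$
Because $u$ was selected, $\Gamma_t(k,u')\le\Gamma_t(k,u)$. Thus every good iteration satisfies
$$\Gamma_t(k,u)^{1/2}\le K\{B^{-2}+\omega(\eta)\}.$$

For $\omega=\omega_0$, separating the cases $B\ge\ell$ and $B<\ell$ gives $\zeta/B\le K(n^{-1}+B^{-4})$. The last bound is then at most $K(B^{-2}+n^{-1/2}+B/n)$. For $\omega=\omega_1$, it is at most $K\ell^{3/2}n^{-2/3}$. ∎

### A.4. Proof of Theorem 2

Fix $h_0>0$ smaller than half of every gap between points of $\Xi_j\cup\{0,1\}$, for all $j$. On $\mathcal E$, all points within $h_0$ of a threshold are admissible, provided that $n$ is large and $m/n$ is small.

**Lemma 4** (Detection). *Work under these conditions, on $\mathcal A_N$ and the event of Proposition 1. Let $j\in J_c$, and let $t$ be the iteration which that proposition supplies. Suppose that $\xi\in\Xi_j$ is at distance $r>0$ from $Z_{j,t}$, in a cell of length $L$. There is a constant $K_1\ge1$ such that, whenever $0<h\le\min(L/2,h_0)$ and $h^{\nu_*}\ge K_1\sqrt{\ell/n}$,*
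$$\min(r,h)\le K\{\epsilon h^{-\nu_*}+\omega(h)+\iota h^2\}.\tag{17}$$

*Proof.* Use the arm $a=a(j)$. By (7), $\widehat b_{aj}$ is Lipschitz on compact subintervals of $(0,1)$. If $\nu<1$, Assumption 3 therefore gives $|\widehat b_{aj}|\ge c_g\delta^\nu-K\delta\ge c$ within $h_0$ of $\xi$, for a small fixed $\delta$. For any $\nu$, (7) now shows that each interval of length $h/3$ within $h_0$ of $\xi$ contains a point where $|H_{aj}|\ge ch^{\nu_*}$. At that point, $|D_j|\le K\epsilon h^{-\nu_*}$.

Let $\beta_\pm=\bar D_j'(\xi\pm)$. On the cell of $\xi$, the weight $v$ depends only on $y$. By (5) and $e_a\le1$,
$$|\beta_+-\beta_-|=\frac{|c_{j\xi}|}{\pi_a}\int v(y)q(\xi,y)\,dy\ge|c_{j\xi}|(1+\beta_+).$$
It follows that $|\beta_+|+|\beta_-|\ge|c_{j\xi}|/2$.

Write $W$ for the expression in braces in (17). By symmetry, suppose that $\xi-r$ is an endpoint of the cell. Then $(\xi,\xi+h]$ is uncut, and $|\bar D_j'-\beta_+|\le K\iota h$ there. Choose points as above in its first and last thirds. Applying (16) between them gives $|\beta_+|h\le KW$. Applying (16) between $\xi$ and the first point then gives $|D_j(\xi)|\le KW$.

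If $r\ge h$, the same argument on the left gives $|\beta_-|h\le KW$. If $r<h$, then $|D_j(\xi-r)|\le K\zeta$ and (16) give $|\beta_-|r\le KW$. In both cases $(|\beta_+|+|\beta_-|)\min(r,h)\le KW$. ∎

*Proof of Theorem 2.* Since $d_B\le1$, we may assume that $r_{n,B}$ is below a small constant. Then $n$ and $B$ are large, while $\zeta$ and $m/n$ are small.

Apply Lemma 4 with $\omega=\omega_0$ and $h=\min(r,h_1)$. Here $h_1\le h_0$ is a constant so small that the term $K\iota h^2$ in (17) is at most $h/2$. If the lemma's lower bound on $h$ holds, (17) gives
$$h\le K(\epsilon^{1/(\nu_*+1)}+\zeta)\le K\epsilon^{1/(\nu_*+1)}.$$
If it fails, then $\nu_*\ge1$ and $h\le K(\ell/n)^{1/(2\nu)}\le Kn^{-1/(2\nu+2)}$, so the same bound holds.

Now $r\le h/h_1$, and later cutoffs can only reduce $r$. Since $\epsilon^2\le3r_{n,B}$, we have $d_B^2\le Kr_{n,B}^{1/(\nu_*+1)}$ outside an event of probability at most
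$$\varepsilon_N+K(n^{-2}+e^{-cB})\le\varepsilon_N+Kr_{n,B}.$$
This proves the bound on $\mathbb Ed_B^2$. In the step model, (10) gives $P_a|\Delta_a|\le KMd_B$, and Theorem 1 gives the risk bound. ∎

### A.5. Proof of Theorem 3

Fix a deterministic $h$ with $n^{-1/3}\lesssim h\le n^{-1/5}$. A *test interval* on coordinate $j$ is an interval $((i-1)h,ih]\subset[0,1]$, with $i$ an integer, that contains no threshold.

**Lemma 5** (Uncut intervals retain imbalance). *Under Assumptions 1 and 2 and cube-root tuning, the following holds with probability at least $1-Kn^{-2}$. At every iteration and in each arm of $\mathcal D_S$, every uncut test interval $I$ satisfies*
$$\sup_{u\in\overline I}|D_j(u)|\ge c\,\ell^{-2}\sqrt{h/n}.$$

*Proof.* Divide a test interval $I$ into $k=\lceil\ell^4\rceil$ equal pieces. Let $\psi_i$ take the values $1,-2,1$ on the thirds of piece $i$, and vanish elsewhere. Using only the *other* arm, define
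$$U_i=\frac1n\sum_{s:A_s\ne a}\psi_i(X_{sj}),\qquad\psi=\sum_{i=1}^k\operatorname{sign}(U_i)\psi_i.$$
Given the labels, $\psi$ is independent of the arm-$a$ covariates. We let $\Psi$ in Lemma 1 consist of these functions, one for each test interval.

Let $n_I$ count the other-arm observations in $I$. Except with probability $Ke^{-cnh}$, we have $n_I\asymp nh$. Given $n_I$, their $j$th coordinates are i.i.d., with a density comparable to the uniform density on $I$. Hence $nU_i$ has variance of order $n_I/k$ and fourth central moment at most $K(n_I/k)^2$. Hölder's inequality gives, conditionally on $n_I$,
$$\mathbb E|U_i|\ge\tfrac12\mathbb E|U_i-\mathbb EU_i|\ge c\sqrt{n_I/k}\,/n.$$
Changing one of the $n_I$ observations changes $\sum_i|U_i|$ by at most $4/n$. The bounded differences inequality therefore gives
$$\sum_i|U_i|\ge c\sqrt{kh/n}\ge c\,\ell^2\sqrt{h/n},$$
except with probability $e^{-ck}$. A union bound covers all test intervals.

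Next,
$$D(\psi)=P_n\{(v-n_a/n)\psi\}-\sum_i|U_i|.$$
If $I$ is uncut, $v$ does not depend on $x_j$ there. Each $\psi_i$ is orthogonal to affine functions, and $q_a(\cdot,y)$ has a bounded second derivative on $I$. Thus
$$|P\{(v-n_a/n)\psi\}|\le Kh^3\le K\sqrt{h/n}.$$
By Lemmas 3 and 1(iv), replacing $P$ by $P_n$ costs at most $K\omega_1(h)\le K\ell^{3/2}\sqrt{h/n}$. It follows that $|D(\psi)|\ge c\ell^2\sqrt{h/n}$. The lemma follows because $|D(\psi)|\le8k\sup_{\overline I}|D_j|$. ∎

*Proof of Theorem 3.* Here $\epsilon=\ell^{3/2}n^{-2/3}$. Work on $\mathcal A_N$ and the events of Proposition 1 and Lemma 5, with test intervals of length $n^{-3/10}$. The complement has probability at most $\varepsilon_N+Kn^{-2}$, and there we use $P_a|\Delta_a|\le2M$. By Theorem 1, it remains to bound (10).

*Step 1: cell lengths.* Let $j\in J$. Consider a test interval in $[n^{-3/10},1-n^{-3/10}]$ on which $|\widehat b_{a(j)j}|\ge1/\ell$. All points of its closure are admissible, and they satisfy $|H_{a(j)j}|\ge1/(2\ell)$ by (7).

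If this interval were uncut in the final forest, Lemma 5 would give, at every iteration,
$$\max_{u\ \rm admissible}\Gamma_t(j,u)^{1/2}\ge c\,\ell^{-3}n^{-13/20}.$$
This contradicts Proposition 1, since $13/20<2/3$. The interval therefore contains a cutoff.

If $\nu=0$, continuity gives $|\widehat b_{a(j)j}|\ge c_g$ throughout $(0,1)$. Hence $h_j\le Kn^{-3/10}$.

For general $\nu$, fix $\delta>0$ and apply Assumption 3 to the middle third of any interval of length $\delta$. By (7), $|\widehat b_{a(j)j}|\ge c_\delta$ on a subinterval of length $c_\delta>0$. For large $n$, this subinterval contains a test interval of the kind above. Thus $h_j$ is bounded by a deterministic sequence tending to zero. Since $r_\xi\le h_j$, (10) proves (a).

*Step 2: thresholds when $\nu<1$.* Apply (17) with $\omega=\omega_1$ and $h=\min(r,h_1)$, as in the proof of Theorem 2. This gives $r_\xi\le K(\epsilon+\ell^3/n)=o(n^{-1/2})$. If $\nu=0$, Step 1 also gives $h_j^2\le Kn^{-3/5}$. Therefore
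$$P_a|\Delta_a|=o(n^{-1/2})\tag{18}$$
when $\nu=0$, and also in the step model when $\nu<1$.

*Step 3: the step model with $\nu\ge1$.* Let $r$ and $L$ be as in Lemma 4. Neither increases at later iterations. By (10), it suffices to bound $rL^\alpha$.

If $L\le2K_1\delta_n$, then $rL^\alpha\le K\delta_n^{1+\alpha}$. Otherwise, Lemma 4 applies with $h=\min(L/2,\ell^{-4})$. Note that $\omega_1(\ell^{-4})=o(n^{-1/2})$.

- If $h=\ell^{-4}$, the right side of (17) is $o(n^{-1/2})$, so $r=o(n^{-1/2})$.
- If $h=L/2$, then $r\le h$. Since $\alpha\le\nu$ and $\epsilon\le\delta_n^{\nu+1}$,
$$rL^\alpha\le K\epsilon L^{\alpha-\nu}+o(n^{-1/2})\le K\delta_n^{1+\alpha}+o(n^{-1/2}).$$

This proves (c). If $\nu<(1+4\alpha)/3$, then $\delta_n^{1+\alpha}=o(n^{-1/2})$. Hence (18) holds in every case of (R), which proves (b). ∎

### A.6. Proof of Proposition 2

*Proof.* Integration gives $\widehat b_{a1}(u)=|u-\frac12|^\nu$, so Assumption 3 holds. Both arms have the same empirical contrast $H$. Work on $\mathcal E$ and the event of Lemma 5 with $h=1/(20B)$.

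At every iteration, some test interval in $[1/8,1/4]$ is uncut, and $|H|\ge c$ on it. Thus
$$S_t:=\max_{u\ \rm admissible}\Gamma_t(1,u)^{1/2}\ge c\,\ell^{-2}n^{-2/3}.$$

Put $\delta=\ell^{-2}n^{-2/(3\nu+3)}$ and $u'=\frac12+8\delta$, and let $|u-\frac12|\le\delta$. Since $\nu<3$, we have $\sqrt{\ell/n}=o(\delta^\nu)$. By (7), $|H(u)|\le2\delta^\nu$ and $|H(u')|\ge4\delta^\nu$. By (5) and (6), the imbalances at $u$ and $u'$ differ by at most $K\delta$ in each arm. Therefore
$$\Gamma_t(1,u)^{1/2}\le S_t/2+K\delta^{\nu+1}<S_t,$$
because $\delta^{\nu+1}\le\ell^{-4}n^{-2/3}$. No cutoff is ever selected within $\delta$ of $\frac12$.

The final cell containing $\frac12$ is thus $I=(\frac12-r_1,\frac12+r_2]$, with $r_1,r_2\ge\delta$. We have $\Delta_0=0$, and $\Delta_1$ vanishes off $I$. On $I$,
$$\Delta_1=\frac{r_1r_2}{4\int_Ie_1}\ge\frac{\delta^2}{4|I|}.$$
On the analysis sample, Lemmas 1 and 2 give $P_n(v\mathbf 1_I)=Q_nI+D(I)\ge|I|/2$. The third term of (9) is therefore at least $\delta^2/8$ in arm $1$. All other terms are $O_p(n^{-1/2})$ by the proof of Theorem 1. They are $o_p(\delta^2)$ because $\nu>5/3$. ∎

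### A.7. Proof of Theorem 4

*Proof. Step 1: the two sets of weights agree asymptotically.* Fix an arm and work on $\mathcal E$. A superscript $S$ marks calibration to the final forest on $\mathcal D_S$. Unmarked quantities refer to $\mathcal D_A$.

The functions $g^\flat$ and $g^{S\flat}$ have bounded components, and they jump only at the forest's cutoffs. For $f$ equal to either function, (4) and Lemmas 2 and 1(iii) give
$$|\bar D(f)|+|\bar D^S(f)|\le K(B\zeta+\sqrt\zeta)\le Kn^{-1/3}.\tag{19}$$

Clipping satisfies $(v-v^S)^2\le(v-v^S)(g-g^S)$. By Lemma 2, $g=g^\flat$ and $g^S=g^{S\flat}$ outside a set of $P$-mass at most $KB\zeta$. Hence
$$P(v-v^S)^2\le(\bar D-\bar D^S)(g^\flat-g^{S\flat})+KB\zeta\le Kn^{-1/3}.$$
Lemma 1(iii) then gives $P_n(v-v^S)^2\le Kn^{-1/3}$.

*Step 2: linearization.* The first term of (9) is $O_p(\zeta)=o_p(n^{-1/2})$. The third is $o_p(n^{-1/2})$, by (18) and the conditional Markov inequality.

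Step 1 of the proof of Theorem 3, with $J=J_o$, shows that $\|\mu_a-\mu_{a,B}\|_\infty\to0$ in probability. The second term of (9) is therefore $(Q_n-Q)\mu_a+o_p(n^{-1/2})$.

The fourth term equals
$$P_n\{v^S(Y-\mu_a)\}+P_n\{(v-v^S)(Y-\mu_a)\}+P_n\{v(\mu_a-\mu_{a,B}-\Delta_a)\}.$$
Given $\mathcal F_B$, the labels and the covariates, the middle summand is centered with variance $o_p(1/n)$, by Step 1. Given $\mathcal F_B$, the labels and the box memberships, the last summand is also centered with variance $o_p(1/n)$.

Since $n_a/n\to\pi_a$ in probability, we obtain
$$\widehat\theta-\theta=\frac1n\sum_{i\in\mathcal D_A}\Big[\mu_1(X_i)-\mu_0(X_i)-\theta+\frac{2A_i-1}{\pi_{A_i}}v^S_{A_i}(X_i)\{Y_i-\mu_{A_i}(X_i)\}\Big]+o_p(n^{-1/2}).$$
Given $\mathcal F_B$, the summands are i.i.d. and centered, with variance $V_n$ and bounded fourth moments. Because $P_av_a^S\to1$ in probability, $V_n\ge c$ with probability tending to one. The conditional Berry–Esseen inequality proves (a).

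*Step 3: the variance.* By Step 1, Cauchy–Schwarz and the fourth-moment bound, replacing $\widehat v_a$ by $v_a^S$ changes $\widehat V$ by $o_p(1)$. So does replacing $\widetilde\mu_a$ by $\mu_a$ and $\widehat\theta$ by $\theta$. The conditional Chebyshev inequality then gives $\widehat V-V_n=o_p(1)$, which proves (b).

Finally, let $w$ be as in (c). Since $v^S$ is the projection of $g^S$ onto $[0,C]$, we have $v^S(v^S-w)\le g^S(v^S-w)$ pointwise. The weights $w$ balance every bounded additive function. By Lemma 2 and (19),
$$P\{v^S(v^S-w)\}\le\bar D^S(g^{S\flat})+KB\zeta\le Kn^{-1/3}.$$
Using $2v^Sw\le(v^S)^2+w^2$, we obtain $P(v^S)^2\le Pw^2+Kn^{-1/3}$, uniformly in $w$. This proves (c). ∎
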